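# Nonlocal Second Order Minimax Bounds for an Infinitely Smooth Distribution with Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the distribution function at a point $x$, and related integrals, from right censored data. The density belongs to the infinitely smooth class of Belitser and Levit (2001), and $x$ lies strictly inside the follow-up period. For an arbitrary law of nonnegative censoring times we find the exact second order term of the local minimax risk, and attain it without knowing that law. The censoring atoms before $x$ contribute to this term. As a result, if there is no atom at $x$, the integral of the efficient kernel density estimator is second order efficient exactly when there is no atom before $x$. If there is one, no Kaplan-Meier integral with nonrandom weights, subject to a support and a growth restriction, is second order efficient. Under a Fourier condition we also find the smaller optimal gain available for continuous weights and continuous censoring. For the restricted mean and a regular Cantor-type censoring law, its rate depends on the dimension of that law.

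*Key words and phrases:* Kaplan-Meier estimator, local minimax risk, random censorship, restricted mean, second order efficiency.

## 1. Introduction and some definitions

Let $T_1,\dots,T_n$ be a sample of lifetimes with distribution function $F$ and density $f$. Let $C_1,\dots,C_n\in[0,\infty]$ be an independent sample of censoring times with distribution function $G$. Only $Z_i=\min(T_i,C_i)$ and $\Delta_i=I\{T_i\le C_i\}$ are recorded. Write $S=1-F$, $\bar G=1-G$, $w(t)=\bar G(t-)$, and let $\tilde F_n$ be the right continuous Kaplan-Meier estimator.

Fix $\delta,P>0$ and $0<r<1$. With $\hat g(\xi)=\int e^{i\xi t}g(t)dt$, put
$$\|g\|_{\pm\delta}^2=\frac1{2\pi}\int e^{\pm2\delta|\xi|^r}|\hat g(\xi)|^2d\xi,\qquad a_n=\Big(\frac{\log n}{2\delta}\Big)^{1/r}.$$
Belitser and Levit (2001) considered the densities with $\|f\|_\delta^2<P$. At a continuity point of $G$ they obtained the local minimax risk $a_nf(x)/(\pi n\bar G(x))$ for $f(x)$, and attained it by smoothing $\tilde F_n$ with a compactly supported kernel. Their Remark 2.2 raises the question whether a smoothed $\tilde F_n$ is also a second order efficient estimator of $F$ in this class. We know of no published answer.

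Earlier work suggests a positive one. For complete data, Golubev and Levit (1996a, 1996b) found second order minimax estimators of smooth and of analytic distribution functions among the smoothed empirical ones. Weits (1993) studied second order optimal rates for a smoothed Kaplan-Meier estimator in a Hölder-type class. Berg and Politis (2009) and Chacón *et al.* (2014) computed the gain from infinite order kernels; the former paper omits the censored case when the characteristic function decays exponentially. The variance reduction that these kernel methods achieve at $x$ comes from a shrinking neighbourhood of $x$.

We show that under censoring this is in general only part of what can be gained. If $G$ is continuous at $x$, the optimal mean square error for $F(x)$ is below that of $\tilde F_n(x)$ by $(D(f)+o(1))/(na_n)$, where
$$D(f)=\frac{f(x)}{\pi\bar G(x)}+\frac{S^2(x)}{\pi}\sum_{t<x}\frac{f(t)}{S^2(t)}\Big(\frac1{\bar G(t)}-\frac1{\bar G(t-)}\Big)\log\frac{\bar G(t-)}{\bar G(t)}.\tag{1.1}$$
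The kernel of Belitser and Levit gains the first term and none of the sum. The sum has a simple explanation. When the risk set drops at time $t$, for instance because a cohort reaches its scheduled end of follow-up, the hazard just after $t$ can be partly extrapolated from the better observed hazard just before $t$. This helps at all later times. The same mechanism works for the singularities of a continuous $G$, and we determine its effect there too.

We now fix the setting. Let $0<x<\tau$ with $\bar G(\tau)>0$, and let $c_0>0$. Denote by $\mathcal F$ the set of densities on the line with $\|f\|_\delta^2<P$ and $S(\tau)>c_0$. Open sets are nonempty and refer to the strong distance of Belitser and Levit,
$$\rho(f,g)=\|f-g\|_\delta+\int|f-g|.$$
The quantity to be estimated is $\theta_f=\int\psi\,dF$. Here $\psi$ is left continuous, of bounded variation, constant on $(-\infty,0]$ and zero on $(x,\infty)$. The main examples are $\psi=I_{(-\infty,x]}$, for which $\theta_f=F(x)$, and $\psi(t)=\min(t_+,x)-x$, for which $\theta_f+x$ is the restricted mean $\int_0^xS(t)dt$.

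For bounded $\phi$ put
$$\bar\phi(t)=\frac1{S(t)}\int_t^\infty\phi\,dF,\qquad R\phi=\phi-\bar\phi,\qquad v_f(\phi)=\int_{-\infty}^\tau\frac{(R\phi)^2}{w}\,dF,$$
with $R\phi=0$ where $S=0$. By Lemma 3.2 below, $n$ times the mean square error of $\int\psi\,d\tilde F_n$ is $v_f(\psi)+O(n^{-1/2})$. We therefore define the *second order risk* of an estimator $\hat\theta_n$, and the *local minimax second order risk* over an open set $V\subseteq\mathcal F$, by
$$\varrho_n(\hat\theta_n,f)=nE_f(\hat\theta_n-\theta_f)^2-v_f(\psi),\qquad \varrho_n(V)=\inf_{\hat\theta_n}\sup_{f\in V}\varrho_n(\hat\theta_n,f).$$
The law $G$ is fixed, so the estimators in this infimum may depend on it.

## 2. Main results

Below $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $C,c$ are positive constants that may change from line to line. The spectrum of a function is the support of its Fourier transform. We put $\omega_n=\exp(-\sqrt{\log n})$. This sequence vanishes faster than every negative power of $a_n$ and more slowly than every negative power of $n$.

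The results are expressed through a signed measure on $[0,x]$,
$$\mu_f(dt)=\frac{d\psi(t)}{\bar G(t-)}-\Big(\frac1{S(t)}\int_{(t,\infty)}S\,d\psi\Big)\,d\frac1{\bar G(t)}.\tag{2.1}$$
Let $h_f$ be its left continuous primitive with $\int h_f\,dF=0$. This is the least favourable direction when no smoothness is assumed. Let $\Pi_ah_f$ be the $L^2$ function with Fourier transform $i\xi^{-1}\hat\mu_f(\xi)I\{|\xi|>a\}$, that is, the part of $h_f$ above frequency $a$.

DEFINITION 2.1. Let $L(\alpha,\beta)=\alpha\beta\log(\alpha/\beta)/(\alpha-\beta)$, with $L(\alpha,\alpha)=\alpha$, and put
$$D(f)=\frac1\pi\sum_{0\le t\le x}f(t)\,L\big(\bar G(t-),\bar G(t)\big)\,\mu_f\{t\}^2.$$

For $\psi=I_{(-\infty,x]}$ and $G$ continuous at $x$, this is (1.1). If $\psi$ and $G$ are both continuous, then $D=0$ and a finer scale is needed.

DEFINITION 2.2. Condition $(N_s)$ holds if, for $g=\psi$, for $g=1/\bar G$, and for every $\chi\in C_c^\infty(-\infty,\tau)$,
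$$\lim_{\epsilon\downarrow0}\limsup_{a\to\infty}a^{2s}\int_a^{(1+\epsilon)a}|\widehat{\chi g}(\xi)|^2d\xi=0.\tag{2.2}$$
Define
$$\Gamma_n(f)=\frac{D(f)}{a_n}\quad\text{if }s=\tfrac12,\qquad \Gamma_n(f)=\int(\Pi_{a_n}h_f)^2\,w\,dF\quad\text{if }s>\tfrac12.$$

Condition $(N_{1/2})$ always holds, because $\chi g$ has bounded variation. For $s>1/2$, condition $(N_s)$ makes $\widehat{\chi g}$ integrable, so that $\psi$ and $G$ are continuous on $(-\infty,\tau)$.

The estimator subtracts from $\psi$ a function whose integral against every $f\in\mathcal F$ is negligible, and chooses this function to reduce the variance. Let $\mathcal K_n$ consist of the absolutely continuous functions $k$, supported in $[-1,\tau]$, with
$$\int|k'|\le\omega_n^{-1},\qquad \|k\|_{-\delta}\le\omega_nn^{-1/2}.$$
From the first $n_0=\lfloor\sqrt n\rfloor$ observations compute the Kaplan-Meier estimator $F^\circ=1-S^\circ$ and the proportion $y^\circ(t)$ of the $Z_i$ that are at least $t$. Put
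$$v^\circ(\phi)=\int_{(-\infty,\tau]}\Big(\phi(t)-\frac1{S^\circ(t)}\int_{(t,\tau]}\phi\,dF^\circ\Big)^2\frac{S^\circ(t)}{y^\circ(t)}\,dF^\circ(t).$$
Fix a sequence that is dense in $\mathcal K_n$ for the norm $\int|k'|$. Let $k^\circ$ be its first member that minimizes $v^\circ(\psi-k)$ over $\mathcal K_n$ to within $1/n$. If $S^\circ(\tau)y^\circ(\tau)=0$, take $k^\circ=0$. Finally set
$$\theta_n^*=\int(\psi-k^\circ)\,d\tilde F_{n-n_0},\tag{2.3}$$
where $\tilde F_{n-n_0}$ is computed from the remaining observations. This estimator uses $\psi,\tau,\delta,r$, but not $G$, $P$ or $s$.

THEOREM 2.1. *Let $s\ge1/2$ and let $(N_s)$ hold. Then, uniformly over $f\in\mathcal F$,*
$$\varrho_n(\theta_n^*,f)\le-\Gamma_n(f)+o(a_n^{-2s}).$$

No estimator gains more, even if $G$ is known.

THEOREM 2.2. *Let $s\ge1/2$ and let $(N_s)$ hold. For every open $V\subseteq\mathcal F$ and every $f\in V$,*
$$\varrho_n(V)\ge-\Gamma_n(f)+o(a_n^{-2s}).$$

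COROLLARY 2.1. *For all $\psi$ and $G$ as in Section 1 and every open $V\subseteq\mathcal F$,*
$$\lim_{n\to\infty}a_n\varrho_n(V)=-\inf_{f\in V}D(f).$$
*If $(N_s)$ holds with $s>1/2$, then for every $f\in\mathcal F$*
$$\lim_{V\downarrow f}\limsup_{n\to\infty}a_n^{2s}\,|\varrho_n(V)+\Gamma_n(f)|=0.$$

Accordingly, we call $\hat\theta_n$ *second order efficient on $V$* if
$$\limsup_{n\to\infty}\sup_{f\in V}\{a_n\varrho_n(\hat\theta_n,f)+D(f)\}\le0.$$
The estimator (2.3) has this property on all of $\mathcal F$.

The density estimator of Belitser and Levit is $\tilde f_n(y)=\int K_n(y-t)d\tilde F_n(t)$, with $K_n(y)=q_0(y)\sin(a_n'y)/(\pi y)$. Here $a_n'\ge a_n$ and $a_n'/a_n\to1$. The function $q_0$ is even, nonnegative and supported in $[-b,b]$, with $q_0(0)=1$ and
$$|\hat q_0(\xi)|\le C\exp(-c|\xi|^{r'})\quad\text{for some }r'>r.\tag{2.4}$$
Such a function exists for every $b>0$; see their (2.2) and (2.10). We take $b\le\tau-x$.

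THEOREM 2.3. *Let $\theta_f=F(x)$ and let $V\subseteq\mathcal F$ be open.*

(i) *If $G$ is continuous at $x$, then, uniformly over $\mathcal F$,*
$$a_n\varrho_n\Big(\int_{-\infty}^x\tilde f_n(y)dy,\ f\Big)\to-\frac{f(x)}{\pi\bar G(x)}.$$
*In this case the estimator is second order efficient on $V$ if and only if $G$ has no atom in $[0,x)$.*

(ii) *Suppose $G$ has an atom in $[0,x)$. Let $\phi_n$ be nonrandom Borel functions, possibly depending on $G$ and $V$, with $|\phi_n|\le n$ and $\phi_n=0$ on $(\tau,\infty)$. Then*
$$\liminf_{n\to\infty}\sup_{f\in V}\Big\{a_n\varrho_n\Big(\int\phi_n\,d\tilde F_n,\ f\Big)+D(f)\Big\}>0.$$

*Remark 2.1.* The share of the gain that smoothing captures can be arbitrarily small. Suppose the only mass of $G$ in $[0,\tau]$ is an atom of size $1-p$ at $t_0<x$, and $f(t_0)f(x)>0$. The ratio of $D(f)$ to the gain in (i) is
$$1+\frac{f(t_0)S^2(x)}{f(x)S^2(t_0)}\,(1-p)\log\frac1p,$$
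which tends to infinity as $p\to0$.

For the restricted mean, $\psi$ is continuous, so all of $D(f)$ comes from the atoms of $G$. The next result shows what replaces it when $G$ is continuous.

THEOREM 2.4. *Let $\psi(t)=\min(t_+,x)-x$ and $f\in\mathcal F$.*

(i) *Let $G$ be continuous and piecewise $C^3$ on $(-\infty,\tau]$, with finitely many closed pieces. Then $(N_{3/2})$ holds. If $J_z$ are the jumps of the Lebesgue density of $\mu_f$, then*
$$a_n^3\Gamma_n(f)\to\frac1{3\pi}\sum_zf(z)\bar G(z)J_z^2.$$

(ii) *Let $0<\gamma<1$. Suppose the restriction of $dG$ to $[0,\tau]$ has nonempty compact support in $(0,x)$, and gives mass between $cl^\gamma$ and $Cl^\gamma$ to every interval of length $l\le1$ centred in this support. Then $(N_{(1+\gamma)/2})$ holds. If $f>0$ on $[0,x]$, then*
$$\Gamma_n(f)\asymp(\log n)^{-(1+\gamma)/r}.$$

*Remark 2.2.* Part (i) includes the uniform censoring law produced by uniform accrual and a fixed closing date. Part (ii) shows that, for general $G$, the convergence in the first assertion of Corollary 2.1 has no rate $(\log n)^{-c}$ with a fixed $c>0$.

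*Remark 2.3.* The lower bound perturbs $f$ only by multiplication. Theorems 2.1 and 2.2 and Corollary 2.1 therefore remain true if $\mathcal F$ is restricted to densities vanishing on $(-\infty,0]$.

## 3. Auxiliary results

By the Cauchy-Schwarz inequality, the densities in $\mathcal F$ and their derivatives of any fixed order are uniformly bounded, both pointwise and in $L^2$. By (2.1), there is a finite measure $\mu$ on $[0,x]$ with
$$|\mu_f|\le\mu\quad\text{for all }f\in\mathcal F.\tag{3.1}$$
Write $d\Lambda=dF/S$. The first two identities below are known; see Ritov and Wellner (1988) and Efron and Johnstone (1990).

LEMMA 3.1. *For bounded $h$ and $k$,*
$$\int Rh\,Rk\,dF=\operatorname{Cov}(h(T),k(T)),\qquad \operatorname{Var}\{\Delta h(Z)+(1-\Delta)\bar h(Z)\}=\int(Rh)^2w\,dF.$$
*Moreover, $Rh_f=R\psi/w$, where both sides are taken to be zero on $(x,\infty)$. If $k=0$ on $(\tau,\infty)$, then*
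$$v_f(\psi)-v_f(\psi-k)=2\int h_fk\,dF-v_f(k).\tag{3.2}$$

PROOF. Since $d\bar h=-Rh\,d\Lambda$, the variable $h(T)I\{T\le t\}+\bar h(t)I\{T>t\}-Eh(T)$ is the integral of $Rh$ up to time $t$ against the martingale $I\{T\le\cdot\}-\Lambda(T\wedge\cdot)$. Its variance is $\int_{-\infty}^t(Rh)^2dF$. Taking $t=\infty$ and polarizing gives the first identity. Taking $t$ to be the censoring time gives the second.

For left continuous $\phi$ of bounded variation, $S(t)R\phi(t)=-\int_{[t,\infty)}S\,d\phi$. Put $Q=S\,R\psi$. By the product rule, (2.1) reads $S\,d\mu_f=d(Q/w)$. Hence $S\,Rh_f=Q/w$. Expanding the square in $v_f(\psi-k)$ and using the first identity gives (3.2). □

LEMMA 3.2. *Uniformly over $f\in\mathcal F$ and over Borel functions $\phi$ with $|\phi|\le n$ and $\phi=0$ on $(\tau,\infty)$,*
$$nE_f\Big(\int\phi\,d\tilde F_n-\theta_f\Big)^2=v_f(\phi)\big(1+O(n^{-1/2})\big)+n\Big(\int(\phi-\psi)dF\Big)^2+O(n^{-1}).$$
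*Also $E_f\sup_{t\le\tau}|\tilde F_n(t)-F(t)|^2\le C/n$.*

PROOF. Let $Y(t)=\#\{i:Z_i\ge t\}$, $J=I\{Y>0\}$, and
$$W(t)=1-\frac{1-\tilde F_n(t)}{S(t\wedge\max_iZ_i)},\qquad t\le\tau.$$
This is a mean zero martingale with $d\langle W\rangle=(1-W(t-))^2(J/Y)\,d\Lambda$; see Andersen *et al.* (1993), Section IV.3. Both $W$ and its total variation are bounded by a constant.

The variable $Y(t)$ is binomial, with success probability $S(t)w(t)\ge c$. From $J/Y^2\le6/((Y+1)(Y+2))$ we get $E(J/Y^2)\le Cn^{-2}$, and hence $E|nSwJ/Y-1|\le Cn^{-1/2}$. Doob's inequality gives $E\sup_{t\le\tau}W^2\le C/n$. Consequently, uniformly in $t\le\tau$,
$$nS(t)w(t)\,E\big[(1-W(t-))^2J(t)/Y(t)\big]=1+O(n^{-1/2}).$$
By Fubini's theorem,
$$X:=\int_{(-\infty,\tau]}\phi\,d(SW)=\int_{(-\infty,\tau]}S\,R\phi\,dW.$$
Thus $EX=0$ and $nEX^2=v_f(\phi)(1+O(n^{-1/2}))$.

On $\{Y(\tau)>0\}$ we have $\tilde F_n-F=SW$ up to time $\tau$, so $X=\int\phi\,d(\tilde F_n-F)$. The complementary event has probability at most $e^{-cn}$, and both variables are bounded by $Cn$. The two assertions follow. □

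We next solve the extremal problem attached to a single jump. Let $H=I_{(0,\infty)}$. Let $\mathcal E$ consist of the functions $H(y)-\int_{-\infty}^y\varphi$, where $\varphi$ is real, $\hat\varphi\in C_c^\infty(-1,1)$ and $\hat\varphi(0)=1$. Let $\mathcal H$ consist of the real functions $k$ with $\hat k\in C_c^\infty(\mathbb R\setminus[-1,1])$. Members of both sets decay faster than any power.

LEMMA 3.3. *Let $\alpha,\beta>0$ and $\sigma=\alpha(1-H)+\beta H$. There is a function $e^*$ in the $L^2$ closure of $\mathcal E$, with $e^*-H$ continuous, such that*
$$\int\sigma e^{*2}=\sup_{k\in\mathcal H}\Big\{2\int_0^\infty k-\int\frac{k^2}\sigma\Big\}=\frac{L(\alpha,\beta)}\pi.$$

PROOF. Let $\Pi$ be the orthogonal projection of $L^2$ onto the frequencies $|\xi|>1$. Every $e\in\mathcal E$ has $\hat e=i(1-\hat\varphi)/\xi$. Hence $\Pi e=e_0$, where $\hat e_0=i\xi^{-1}I\{|\xi|>1\}$. In real $L^2$, the closure of $\mathcal E$ is $e_0+\ker\Pi$ and the closure of $\mathcal H$ is the range of $\Pi$. For $k\in\mathcal H$ the spectra of $k$ and $H-e$ are disjoint, so $\int_0^\infty k=\langle k,e\rangle=\langle k,e_0\rangle$.

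The operator $A=\Pi\sigma^{-1}\Pi$ is positive and invertible on the range of $\Pi$. The supremum therefore equals $\langle A^{-1}e_0,e_0\rangle$. Put $e^*=\sigma^{-1}A^{-1}e_0$. Then $\Pi e^*=e_0$ and $\int\sigma e^{*2}=\langle A^{-1}e_0,e_0\rangle$. Functions in $\ker\Pi$ are continuous, so $e^*-H$ is continuous.

It remains to compute this value. We have $A=\alpha^{-1}(1-B)+\beta^{-1}B$, where $B=\Pi H\Pi$. On Fourier transforms $B$ acts by
$$\hat k(\xi)\mapsto\frac12\hat k(\xi)+\frac i{2\pi}\,\mathrm{p.v.}\!\int_{|\eta|>1}\frac{\hat k(\eta)}{\xi-\eta}\,d\eta,\qquad|\xi|>1.$$
The substitution $g(z)=\hat k(\coth z)/\sinh z$ is unitary from $L^2(|\xi|>1)$ onto $L^2(\mathbb R)$. It turns this operator into
$$g(z)\mapsto\frac12g(z)+\frac i{2\pi}\,\mathrm{p.v.}\!\int\frac{g(z')}{\sinh(z'-z)}\,dz',$$
and turns $\hat e_0$ into $i/\cosh z$. Now use
$$\mathrm{p.v.}\!\int\frac{e^{i\nu z}}{\sinh z}\,dz=i\pi\tanh\frac{\pi\nu}2,\qquad\int\frac{e^{i\nu z}}{\cosh z}\,dz=\frac\pi{\cosh(\pi\nu/2)}.$$
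On $e^{i\nu z}$ the operator acts as multiplication by $\lambda=\frac12(1-\tanh(\pi\nu/2))$. The spectral measure of $B$ at $e_0$ is $d\nu/(4\cosh^2(\pi\nu/2))$, which is $d\lambda/\pi$ on $(0,1)$. Therefore
$$\langle A^{-1}e_0,e_0\rangle=\frac1\pi\int_0^1\frac{d\lambda}{(1-\lambda)/\alpha+\lambda/\beta}=\frac{L(\alpha,\beta)}\pi.\qquad\square$$

*Remark 3.1.* This diagonalization is a form of that of Koppelman and Pincus (1959). The ratio $\alpha\beta/L(\alpha,\beta)$ is the logarithmic mean, which also governs Christoffel functions at a jump of the weight; see Foulquié Moreno *et al.* (2011) and Danka (2015).

LEMMA 3.4. *Let $(N_s)$ hold with $s>1/2$. Then*
$$\lim_{\epsilon\downarrow0}\limsup_{a\to\infty}\sup_{f\in\mathcal F}a^s\|\Pi_ah_f-\Pi_{(1+\epsilon)a}h_f\|=0.$$
*Also, for $a\ge1$ and $f,f_0\in\mathcal F$,*
$$\|\Pi_ah_f\|\le Ca^{-s},\qquad\|\Pi_ah_f-\Pi_ah_{f_0}\|\le C\rho(f,f_0)a^{-s}.$$

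PROOF. Call a family of real functions on $(-\infty,\tau)$ *regular* if it is locally uniformly bounded and, for each $\chi$, satisfies (2.2) with the supremum over the family placed after the upper limit. Summing over geometric windows shows that, uniformly in such a family and in $a\ge1$,
$$\int_{|\xi|>a}|\widehat{\chi g}|^2\le Ca^{-2s},\qquad\int_{|\xi|>a}|\widehat{\chi g}|\le Ca^{1/2-s}.\tag{3.3}$$
Sums of regular families are regular, and so are families that are bounded in $C^\infty$ on compact sets.

Products of regular families are regular. Indeed, let $g_1,g_2$ be members of two such families, already multiplied by cutoffs. In the convolution $\hat g_1*\hat g_2$ at a frequency $\xi\ge a$, one of the two arguments has modulus at least $a/2$. By Minkowski's inequality, the norm of this convolution in $L^2(a,(1+\epsilon)a)$ is at most
$$\|\hat g_1\|_{L^1}\|\hat g_2\|_{L^2((1-\epsilon)a,(1+2\epsilon)a)}+Ca^{-s}\int_{|\xi|>\epsilon a}|\hat g_1|,$$
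plus the same expression with the indices exchanged. Now apply (2.2) and (3.3).

Locally uniformly bounded primitives of a regular family are regular as well. To see this, subtract from $\chi g$ a multiple of a fixed smooth bump so that the integral becomes zero. The primitive then has compact support, and its transform is obtained by dividing by $-i\xi$. On an interval where $\chi=1$, it differs from the given primitive by a member of a bounded smooth family.

By Lemma 3.1, with $u=R\psi/w$,
$$h_f(t)=u(t)-\int_{-\infty}^tuf/S.$$
Thus $h_f$ is built from $\psi$, $1/w$, $f$ and $1/S$ by the operations just considered, and $\{h_f\}$ is regular. The quotients $(f-f_0)/\rho(f,f_0)$ and $(1/S-1/S_0)/\rho(f,f_0)$ are bounded in $C^\infty$, and the first is bounded in $L^1$. The same operations therefore show that $\{(h_f-h_{f_0})/\rho(f,f_0)\}$ is regular.

Finally, take $\chi=1$ near $[0,x]$. Since $h_f$ is constant on each side of $[0,x]$, the derivatives of $(1-\chi)h_f$ form a bounded set in $C_c^\infty$, and the same holds for the difference quotients. The lemma follows from (2.2) and (3.3). □

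## 4. Approximation lemma

The upper bound needs a variance-reducing function above frequency $a_n$. The lower bound needs an approximation of $h_f$ below that frequency. The two problems have asymptotically the same value. For $z\in[0,x]$, let $\sigma_z$ and $e_z^*$ be the functions of Lemma 3.3 with $\alpha=\bar G(z-)$ and $\beta=\bar G(z)$.

LEMMA 4.1 (APPROXIMATION LEMMA). *Let $s\ge1/2$ and let $(N_s)$ hold.*

(a) *Uniformly over $f\in\mathcal F$,*
$$\inf_{k\in\mathcal K_n}v_f(\psi-k)\le v_f(\psi)-\Gamma_n(f)+o(a_n^{-2s}).$$

(b) *For each $f\in\mathcal F$ there are functions $h_n$ such that, for large $n$,*
$$\int h_n\,dF=0,\qquad\sup|h_n|+\|fh_n\|_\delta\le\omega_n^2\sqrt n,$$
*and $\zeta_n=R(h_f-h_n)$ satisfies*
$$\int\zeta_n^2\,w\,dF\le\Gamma_n(f)+o(a_n^{-2s}).$$
*If $s=1/2$ and $t_0\in[0,x]$ is given, one can also arrange that*
$$\zeta_n(t_0+\cdot/a_n)\to\mu_f\{t_0\}\,e^*_{t_0}\quad\text{in }L^2(-1,1).\tag{4.1}$$

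PROOF. Write $a=a_n$ and fix a small $\epsilon>0$. The letter $\kappa$ denotes quantities that depend only on $\epsilon$ and vanish with it. Other constants may depend on $\epsilon$, but not on $f$. It suffices to prove the inequalities with an additional error $\kappa a^{-2s}$, and (4.1) with an error $\kappa$. One then lets $\epsilon=\epsilon_n$ tend to zero slowly enough.

*Step 1: functions for* (a). Let $q$ be compactly supported in $(-1,\tau)$, with $0\le q\le1$ and $\int e^{\delta|\xi|^r}|\hat q|<\infty$. By convolution with a narrow normalized $q_0$ from (2.4), we can make $q=1$ on a fixed closed neighbourhood $U\subset(-1,\tau)$ of $[0,x]$. If $w$ is continuous on $(-\infty,\tau)$, we can instead make $|q-w|\le\epsilon$ on $U$.

Let $p$ be real, with $\|p\|\le C$ and spectrum in $\{\lambda a\le|\xi|\le Ca\}$, where $\lambda>1$. Put $k=qp$. Then $\int|k'|\le Ca$. Subadditivity of $|\xi|^r$ and Young's inequality give
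$$\|qp\|_{-\delta}\le\frac{\|p\|_{-\delta}}{2\pi}\int e^{\delta|\xi|^r}|\hat q|\le Cn^{-\lambda^r/2}.\tag{4.2}$$
So $k\in\mathcal K_n$ for large $n$.

Any $p\in L^2$ with spectrum in $\{|\xi|\ge a/2\}$ has a primitive $p_1$ with $\|p_1\|\le2\|p\|/a$. For $g=f$ or $g=qf$, the identity $\int_t^\infty pg=-p_1(t)g(t)-\int_t^\infty p_1g'$ then yields
$$\int\Big(\int_t^\infty pg\Big)^2dF(t)\le C\|p\|^2a^{-2}.\tag{4.3}$$
In particular,
$$v_f(k)=\int\frac{k^2}w\,dF+O(\|p\|^2/a).\tag{4.4}$$

*Step 2: functions for* (b). Let $z\mapsto e_z$ be a Borel map into a finite subset of $\mathcal E$. Put
$$e(t)=\int e_z(a(t-z))\,\mu_f(dz),\qquad h_n=h_f-e+\int e\,dF.\tag{4.5}$$
Then $\int h_ndF=0$ and $\zeta_n=Re$. Outside $U$, the function $e$ is smaller than every power of $1/a$, uniformly and in $L^2$. So $Re$ is uniformly negligible on $(\tau,\infty)$.

The function $h_n$ is bounded by $C$ and has spectrum in $[-\lambda a,\lambda a]$ for some $\lambda<1$. Split $f=\sum_jf_j$ according to the frequency intervals $[j,j+1)$. The spectrum of $f_jh_n$ lies in $[j-\lambda a,j+1+\lambda a]$, and at most $Ca$ of these intervals meet at any point. Using subadditivity again,
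$$\|fh_n\|_\delta^2\le Ca\sum_je^{2\delta(|j|+1+\lambda a)^r}\|f_j\|^2\le Ca\,n^{\lambda^r}.$$
This proves the required size bound.

*Step 3: the case $s=1/2$.* By (3.1), there is a finite set $\mathcal T\subset[0,x]$, containing $t_0$, with $\sum_{z\notin\mathcal T}\mu\{z\}^2\le\epsilon$. The points outside $\mathcal T$ contribute at most $\kappa$ to $D(f)$.

For (a), choose $k_z\in\mathcal H$ within $\epsilon$ of the supremum in Lemma 3.3 for $\sigma_z$. Apply Step 1 with $q=1$ on $U$ and
$$p(t)=\sum_{z\in\mathcal T}\mu_f\{z\}\,k_z(a(t-z)).$$
We have $\int k_z=0$, and $h_f$ jumps by $\mu_f\{z\}$ at $z$. Substituting $t=z+y/a$ and using (4.4), we obtain
$$a\int h_fk\,dF\to\sum_{z\in\mathcal T}f(z)\mu_f\{z\}^2\int_0^\infty k_z,\qquad av_f(k)\to\sum_{z\in\mathcal T}f(z)\mu_f\{z\}^2\int\frac{k_z^2}{\sigma_z}.$$
The convergence is uniform in $f$, by (3.1) and the bound on $f'$. Now (3.2) and Lemma 3.3 give (a).

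For (b), choose $e_z\in\mathcal E$ with $\|e_z-e_z^*\|\le\epsilon$ when $z\in\mathcal T$. For all other $z$ use one function $e^\circ\in\mathcal E$, independent of $\epsilon$. Write $e=e^{(1)}+e^{(2)}$ for the contributions of $\mathcal T$ and its complement to (4.5). The autocorrelation $\Psi$ of $e^\circ$ is bounded and vanishes at infinity. Dominated convergence, as in Wiener's lemma on atoms, gives
$$a\|e^{(2)}\|^2=\iint_{z,z'\notin\mathcal T}\Psi(a(z-z'))\,\mu_f(dz)\mu_f(dz')\to\|e^\circ\|^2\sum_{z\notin\mathcal T}\mu_f\{z\}^2\le\kappa.$$
On the other hand,
$$a\int(e^{(1)})^2w\,dF\to\sum_{z\in\mathcal T}f(z)\mu_f\{z\}^2\int\sigma_ze_z^2\le D(f)+\kappa.$$
Since $\int|e|\le C/a$, we have $|Re-e|\le C/a$ on $(-\infty,\tau]$. These three relations prove the inequality in (b). They also give (4.1), because $e^{(1)}(t_0+\cdot/a)\to\mu_f\{t_0\}e_{t_0}$ in $L^2(-1,1)$.

*Step 4: the case $s>1/2$.* In (4.5) use the same $e_z$ for all $z$. Choose it with $0\le\hat\varphi\le1$, $\hat\varphi=1$ for $|\xi|\le1-2\epsilon$ and $\hat\varphi=0$ for $|\xi|\ge1-\epsilon$. Then $\hat e(\xi)=i\xi^{-1}\hat\mu_f(\xi)(1-\hat\varphi(\xi/a))$. Put $p=\Pi_{(1+\epsilon)a}h_f-\Pi_{a/\epsilon}h_f$. By Lemma 3.4, for large $n$ and uniformly in $f$,
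$$\|e-\Pi_ah_f\|+\|p-\Pi_ah_f\|\le\kappa a^{-s}.\tag{4.6}$$
Together with (4.3), this gives
$$\int(Re)^2w\,dF=\int e^2w\,dF+o(a^{-2s}),\qquad\Big|\int e^2w\,dF-\Gamma_n(f)\Big|\le\kappa a^{-2s},$$
which proves (b).

For (a), take $k=qp$ with $|q-w|\le\epsilon$ on $U$. The function $h_f-e$ is bounded and has spectrum in $[-a,a]$. Its product with the part of $qf$ below frequency $\epsilon a$ is orthogonal to $p$. The rest of $qf$ is smaller in $L^2$ than every power of $1/a$. Hence $\int(h_f-e)k\,dF=o(a^{-2s})$. By (4.4) and (4.6),
$$2\int h_fk\,dF-v_f(k)\ge\int_{-\infty}^\tau e^2\Big(2q-\frac{q^2}w\Big)dF-\kappa a^{-2s}+o(a^{-2s}).$$
Now $2q-q^2/w=w-(q-w)^2/w$, and $e$ is negligible outside $U$. The last integral is therefore at least $\Gamma_n(f)-\kappa a^{-2s}+o(a^{-2s})$, and (3.2) completes the proof. □

*Remark 4.1.* For $s>1/2$, relation (4.6) also shows that $\int_{\mathbb R\setminus U}(\Pi_{a_n}h_f)^2=o(a_n^{-2s})$ for every neighbourhood $U$ of $[0,x]$.

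## 5. Proofs of theorems

PROOF OF THEOREM 2.1. Let $\Omega$ be the event
$$\sup_{t\le\tau}\big(|F^\circ-F|+|y^\circ-Sw|\big)\le n^{-1/8}.$$
By Lemma 3.2, Chebyshev's inequality and the Dvoretzky-Kiefer-Wolfowitz inequality, its complement has probability $O(n^{-1/4})$.

For $k\in\mathcal K_n$, the supremum and the total variation of $\phi=\psi-k$ are at most $C/\omega_n$. On $\Omega$, for large $n$, all denominators in $v^\circ$ are bounded away from zero. Integration by parts shows that the expression squared in $v^\circ(\phi)$ differs from $R\phi$ by at most $Cn^{-1/8}/\omega_n$. So the integrand can be replaced by $(R\phi)^2/w$ at a cost of $Cn^{-1/8}\omega_n^{-2}$. This function has supremum and variation at most $C\omega_n^{-2}$ on $(-\infty,\tau]$. A second integration by parts replaces $dF^\circ$ by $dF$ at the same cost. Thus, on $\Omega$,
$$\sup_{k\in\mathcal K_n}|v^\circ(\psi-k)-v_f(\psi-k)|\le Cn^{-1/8}\omega_n^{-2}.$$
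Off $\Omega$ we still have $v_f(\psi-k^\circ)\le C\omega_n^{-2}$. Also $n(\int k\,dF)^2\le nP\|k\|_{-\delta}^2\le P\omega_n^2$ for all $k\in\mathcal K_n$.

Apply Lemma 3.2 conditionally on the first $n_0$ observations. Since $n/(n-n_0)=1+O(n^{-1/2})$, we obtain
$$nE_f(\theta_n^*-\theta_f)^2\le\inf_{k\in\mathcal K_n}v_f(\psi-k)+O(\omega_n^2)$$
uniformly over $\mathcal F$. Lemma 4.1(a) finishes the proof. □

PROOF OF THEOREM 2.2. Like Belitser and Levit, we use a multiplicative one-parameter family and the van Trees inequality. With $h_n$ from Lemma 4.1(b), put
$$f_\vartheta=f(1+\vartheta h_n),\qquad|\vartheta|\le\vartheta_n=\frac1{\omega_n\sqrt n}.\tag{5.1}$$
Then $|\vartheta h_n|\le\omega_n$ and $\rho(f_\vartheta,f)\le\omega_n$. For large $n$ these functions are densities in $V$, and $v_{f_\vartheta}(\psi)=v_f(\psi)+O(\omega_n)$.

The likelihood ratio of one observation with respect to $\vartheta=0$ is $1+\vartheta\ell$, where $\ell=\Delta h_n(Z)+(1-\Delta)\bar h_n(Z)$. By Lemma 3.1, the Fisher information satisfies
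$$I(\vartheta)=E_f\frac{\ell^2}{1+\vartheta\ell}\le\frac{I(0)}{1-\omega_n},\qquad I(0)=\int(Rh_n)^2w\,dF=O(1).$$
The target $\theta_{f_\vartheta}$ is affine in $\vartheta$, with slope
$$b_n=\int\psi h_n\,dF=\int Rh_f\,Rh_n\,w\,dF.$$

Give $\vartheta$ the prior density $\vartheta_n^{-1}\cos^2(\pi\vartheta/(2\vartheta_n))$, whose Fisher information is $\pi^2n\omega_n^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk of any estimator from below by $b_n^2/(n\sup_\vartheta I(\vartheta)+\pi^2n\omega_n^2)$. Hence $n$ times this risk is at least
$$\frac{b_n^2}{I(0)+C\omega_n}\ge2b_n-I(0)-C\omega_n=v_f(\psi)-\int\zeta_n^2w\,dF-C\omega_n.$$
Subtract the prior mean of $v_{f_\vartheta}(\psi)$ and apply Lemma 4.1(b). □

PROOF OF COROLLARY 2.1. The first assertion follows from the two theorems with $s=1/2$. For the second, use in addition the bound $|\Gamma_n(f_1)-\Gamma_n(f)|\le C\rho(f_1,f)a_n^{-2s}$, which follows from Lemma 3.4. □

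PROOF OF THEOREM 2.3. Write $a=a_n$. The constraint $\|f\|_\delta^2<P$ is convex and translation invariant. So a member of $V$ stays in $V$ when it is mixed with a small amount of one of its translates. In particular, $V$ contains a density that is positive at any prescribed point.

(i) Put $c_n=\hat K_n(0)$. The estimator equals $\int(c_n\psi-k)\,d\tilde F_n$, where $k$ is supported in $[x-b,x+b]$, $|k|\le Ca$, and
$$\hat k(\xi)=-ie^{i\xi x}\,\frac{c_n-\hat K_n(\xi)}\xi,\qquad\hat K_n(\xi)=\frac1{2\pi}\int_{\xi-a_n'}^{\xi+a_n'}\hat q_0.$$
The functions $\hat K_n$ are even and uniformly bounded, and $\hat K_n(a\eta)\to I\{|\eta|<1\}$ for $|\eta|\ne1$. On $|\xi|\le a/2$, relation (2.4) gives $|1-\hat K_n|+|\hat K_n'|=O(n^{-1})$. On the same interval $\hat K_n''=o(a^{-2})$, because $\hat q_0$ is a Schwartz function.

Since $1-\hat K_n=(2\pi)^{-1}\hat q_0*I\{|\cdot|>a_n'\}$, Young's inequality, used as in (4.2), gives
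$$\|k\|_{-\delta}^2\le Cn^{-2}+Ca^{-2}\int_{|\xi|>a}e^{-2\delta|\xi|^r}d\xi\le Cn^{-1}a^{-1-r}.$$
By Lemma 3.2 and (3.2), the second order risk is therefore $v_f(k)-2\int h_fk\,dF+o(1/a)$.

The primitive $k_1(t)=\int_{-\infty}^tk$ is supported in $[x-b,x+b]$, and
$$ak_1(t)=\frac1{2\pi}\int\frac{c_n-\hat K_n(a\eta)}{\eta^2}\,e^{ia\eta(x-t)}d\eta.$$
The fraction converges in $L^1$ to $\eta^{-2}I\{|\eta|>1\}$. So $ak_1$ is bounded, and by the Riemann-Lebesgue lemma it converges pointwise to $\pi^{-1}I\{t=x\}$. We have $\mu_f\{x\}=-1/\bar G(x)$ and $|d(h_ff)|\le C(\mu+dt)$. Dominated convergence gives, uniformly in $f$,
$$a\int h_fk\,dF=-\int ak_1\,d(h_ff)\to\frac{f(x)}{\pi\bar G(x)}.$$
Integration by parts also gives $Rk-k=O(1/a)$. By Plancherel's theorem, $k(x+\cdot/a)$ converges in $L^2$ to $-e_0$, where $e_0$ is the function from the proof of Lemma 3.3 and $\|e_0\|^2=1/\pi$. Hence $av_f(k)\to f(x)/(\pi\bar G(x))$, again uniformly. This proves the limit in (i). The criterion for efficiency follows from (1.1) and the first paragraph.

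(ii) Let $t_0<x$ be an atom of $G$. Then
$$\mu_f\{t_0\}=\frac{S(x)}{S(t_0)}\Big(\frac1{\bar G(t_0)}-\frac1{\bar G(t_0-)}\Big).$$
Choose $f_1\in V$ with $f_1(t_0)>0$, so that $S_1(x)/S_1(t_0)<1$. Mixing in a translate far to the right strictly increases this ratio. We thus obtain $f_2\in V$ with $f_2(t_0)>0$ and $\mu_{f_2}\{t_0\}\ne\mu_{f_1}\{t_0\}$.

Suppose the assertion fails, and pass to a subsequence along which the supremum is at most $o(1)$. Put $k_n=\psi-\phi_n$. By Lemma 3.2,
$$\sup_{f\in V}\Big|\int k_n\,dF\Big|\le Cn^{-1/2},\qquad v_f(\phi_n)-v_f(\psi)\le-\frac{D(f)}a+o(1/a)\quad(f\in V).\tag{5.2}$$
Let $f$ be $f_1$ or $f_2$, and take $h_n,\zeta_n$ from Lemma 4.1(b) with $s=1/2$. Apply the first bound in (5.2) to the densities (5.1) with $\vartheta=0$ and $\vartheta=\vartheta_n$. It yields $\int k_nh_n\,dF=O(\omega_n)$. By Lemma 3.1,
$$\begin{aligned}v_f(\phi_n)-v_f(\psi)&=v_f(k_n)-2\int\zeta_n\,Rk_n\,dF+O(\omega_n)\\&\ge\int_{-\infty}^\tau\frac{(Rk_n-w\zeta_n)^2}w\,dF-\frac{D(f)}a+o(1/a).\end{aligned}$$
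Comparison with (5.2) gives
$$a\int_{-\infty}^\tau(Rk_n-w\zeta_n)^2dF\to0.\tag{5.3}$$
In particular, $Rk_n\to0$ in $L^2(F)$. Since $\bar k_n(t)=\int_t^\tau Rk_n\,d\Lambda$, it follows that $k_n-Rk_n\to0$ uniformly on $(-\infty,\tau]$. Now (5.3), (4.1) and $f(t_0)>0$ imply
$$k_n(t_0+\cdot/a)\to\mu_f\{t_0\}\,\sigma_{t_0}e^*_{t_0}\quad\text{in }L^2(-1,1).$$
The left side does not depend on $f$. The function $e^*_{t_0}$ has a jump at zero, so it is not the zero element of $L^2(-1,1)$. The limits for $f_1$ and $f_2$ are therefore different, which is a contradiction. □

PROOF OF THEOREM 2.4. Again write $a=a_n$. With $M(t)=S(t)^{-1}\int_t^xS$, formula (2.1) becomes
$$\mu_f(dt)=I_{[0,x]}(t)\Big(\frac{dt}{\bar G(t)}-\frac{M(t)}{\bar G^2(t)}\,dG(t)\Big).\tag{5.4}$$

(i) The transforms in (2.2) are $O(\xi^{-2})$, which gives $(N_{3/2})$. Two integrations by parts show that
$$i\xi^{-1}\hat\mu_f(\xi)=-\xi^{-2}\sum_zJ_ze^{i\xi z}+O(|\xi|^{-3}).$$
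Let $\hat p_0=-\xi^{-2}I\{|\xi|>1\}$, so that $\|p_0\|^2=1/(3\pi)$. Up to $O(a^{-5/2})$ in $L^2$, the function $\Pi_ah_f$ equals $a^{-1}\sum_zJ_zp_0(a(\cdot-z))$. Insert this into $\Gamma_n(f)$ and rescale around each $z$. The cross terms are $o(a^{-3})$, and the stated limit follows.

(ii) Let $\nu$ be a signed measure on a compact subset of $(-\infty,\tau)$ with $|\nu|\le C(dG+dt)$. For $N\ge1$ and any $\xi_0$,
$$\int|\hat\nu(\xi)|^2e^{-(\xi-\xi_0)^2/(2N^2)}d\xi=\sqrt{2\pi}\,N\iint e^{i\xi_0(t-t')-N^2(t-t')^2/2}\,\nu(dt)\nu(dt')\le CN^{1-\gamma}.\tag{5.5}$$
Take $\nu=d(\chi g)$, $\xi_0=a$ and $N=\epsilon a$. The integral in (2.2) is then at most $C\epsilon^{1-\gamma}a^{-1-\gamma}$, for any large $a$. This proves $(N_{(1+\gamma)/2})$, and Lemma 3.4 gives $\Gamma_n(f)\le Ca^{-1-\gamma}$.

For the reverse inequality take $\nu=M\bar G^{-2}dG$ on $[0,x]$. This measure is positive and comparable to $dG$ there. So, for $\xi_0=0$, the middle expression in (5.5) is at least $cN^{1-\gamma}$. Since $e^{-\xi^2/(2N^2)}\le2N^2/\xi^2$,
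$$\int_{|\xi|>a}\frac{|\hat\nu(\xi)|^2}{\xi^2}\,d\xi\ge\frac{cN^{1-\gamma}-Ca^{1-\gamma}}{2N^2}.$$
If $N$ is a large fixed multiple of $a$, the right side is at least $ca^{-1-\gamma}$. The first term of (5.4) contributes only $O(1/a)$ to $\|\Pi_ah_f\|$. Hence $\|\Pi_ah_f\|^2\ge ca^{-1-\gamma}$. Finally, $fw$ is bounded below on a neighbourhood of $[0,x]$, and Remark 4.1 gives $\Gamma_n(f)\ge ca^{-1-\gamma}$. □
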